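\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{informalthm}{Informal Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\K}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\numberwithin{equation}{section}

\begin{document}

\title{Benign Overfitting of Two-Layer ReLU Networks in Fixed Dimension from Gaussian Initialization through Large Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
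Existing guarantees for benign overfitting of trained two-layer networks in fixed dimension rely on spikes built into the activation or the initialization.
We show that gradient descent can create these spikes.
We train a two-layer ReLU network of width $n^4$ on $n$ observations, starting from standard Gaussian weights, zero biases and random output signs.
The inputs are uniform on the sphere in a fixed dimension $d\ge10$, and the responses are bounded.
Under a step-size schedule that depends only on $n$ and $d$, the first $O(\log n)$ steps shrink the active regions of almost all surviving neurons from hemispheres to caps smaller than every gap in the sample.
Unit steps then converge to an interpolant whose excess risk vanishes in probability, for every regression function.
With noisy labels and step sizes at most one throughout, the same network converges to an inconsistent interpolant.
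For gradient descent, this answers a question of Park, Bl\"obaum and Kasiviswanathan.
\end{abstract}

\section{Introduction}

A learning rule \emph{overfits benignly} if it interpolates noisy labels while its excess risk tends to zero \cite{bartlett}.
In fixed input dimension, the evidence for ordinary networks has been negative.
Interpolation with Laplace, Sobolev and ReLU tangent kernels is inconsistent \cite{rakhlin,buchholz,haas}, and experiments suggest the same for trained networks \cite{mallinar}.

The positive results give the model narrow spikes before it sees any data.
Haas et al.~\cite{haas} prove consistency for kernels with a shrinking spike, and realize such kernels by adding oscillations to the activation.
Park, Bl\"obaum and Kasiviswanathan~\cite{park} keep the ReLU and treat finite networks trained by gradient flow.
They initialize almost every neuron on a spherical cap whose radius decays polynomially in the sample size $n$.
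Both constructions operate in the lazy regime \cite{chizat}, in which the features hardly change.
Park et al.\ close by asking whether training can itself produce localized features when the initialization does not depend on $n$.

We show that it can, starting from the usual Gaussian initialization.
Our result has three parts.
First, we follow plain gradient descent far outside the lazy regime and prove that it localizes the neurons.
Second, we prove that the resulting network converges to a consistent interpolant.
Third, we prove that small steps lead to an inconsistent interpolant at the same width and from the same initialization.
The step sizes alone therefore decide whether this network overfits benignly.
Its linearization has no such effect, since there every schedule that converges to interpolation has the same limit.

\begin{informalthm}[Theorems~\ref{thm:small} and~\ref{thm:main}]
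Let $d\ge10$, let $x$ be uniform on $\mathbb S^{d-1}$ and let $|y|\le1$.
Run gradient descent on a two-layer ReLU network of width $n^4$ with standard Gaussian initialization.
\begin{enumerate}[(a)]
\item There is a deterministic schedule, equal to one after $O(\log n)$ steps, under which the features localize and the network converges to an interpolant with vanishing excess risk.
The guarantee also covers every iterate after step $n^5$.
\item If the labels are noisy, and the step sizes are at most one and have infinite sum, the network converges to an interpolant whose excess risk stays away from zero.
\end{enumerate}
\end{informalthm}

Three mechanisms drive the localization.
Unstable steps make the residual almost constant, so that each neuron follows a map in the plane that is nearly independent of the data.
One very large step then erases the differences between the initial weight norms.
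By homogeneity of the ReLU, a later step has a critical size at which almost all remaining neurons switch off together, and a slightly smaller step leaves them on tiny caps.
A polynomially small fraction, those with unusually short initial weights, keep larger caps and go on to learn the regression function.

The schedule is designed for this purpose, and our proof needs several of its steps to be set with polynomial precision.
We do not claim that typical schedules behave this way.
The result of Park et al.\ covers gradient flow and all $d\ge2$, and has a much faster rate for smooth targets.
Our network also has a trained output bias, which theirs does not.

\subsection{Related Work}

Consistent interpolation by a smooth estimate plus local corrections appears in singular-kernel smoothing \cite{belkin} and in directly constructed ReLU networks \cite{muecke}.
We take from \cite{haas,park} the principle that local features act as a ridge penalty on the remaining features, and we use a ridge bound from \cite{park}.
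Further obstructions in fixed dimension concern minimum-norm univariate networks \cite{joshi} and Sobolev interpolants \cite{karhadkar}.

Large steps take a wide network out of the lazy regime through the catapult mechanism \cite{lewkowycz}, whose initial exponential growth is our first phase.
They have been observed to make activations sparse \cite{andriushchenko,meltzer}, and they produce negative biases in a sparse coding model \cite{ahn}.
Their benefits for generalization have been proved on structured data \cite{li}, and the features learned in one or two steps have been analyzed in high dimension \cite{ba,moniri}.

Qiao et al.~\cite{qiao} show that stable minima of univariate networks do not overfit.
Liang et al.~\cite{liang1} observe that large steps yield neurons active on few inputs, and they use cap-supported neurons in lower bounds.
Stable interpolating networks exist for spherical data \cite{liang2}.
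These works describe sets of stable solutions, and in the last two localization is a cause of poor generalization.
We analyze a trajectory along which localization gives consistency.

\section{Setup}\label{sec:setup}

Fix $d\ge10$, put $q=d-1$, and let $\rho$ be the uniform law on $\mathbb S^{d-1}$.
We observe $n$ independent copies $(x_i,y_i)$ of a fixed pair $(x,y)$ with $x\sim\rho$ and $|y|\le1$.
Let $f^\star(x)=\E[y\mid x]$, $\xi=y-f^\star(x)$ and $\sigma^2=\E[\xi^2]$.
We collect the inputs in $X$ and also write $y$ for the vector of labels.

The symbol $P_n$ denotes the average over the sample, and $\|u\|_n^2=P_n[u^2]$.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.
The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$.
We always take $n$ sufficiently large, and \emph{with high probability} means with probability tending to one.
The training risk of $f$ is $\|y-f(X)\|_n^2$, and its excess risk is $\|f-f^\star\|_\rho^2$, with the norm of $L^2(\rho)$.

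\begin{defn}[\cite{park}]
A sequence of estimators achieves \emph{benign overfitting} if it interpolates the sample with high probability and its excess risk tends to zero in probability.
\end{defn}

With $\phi(u)=\max\{u,0\}$ and $z_x=(x,1)$, the network is
\[
f(x)=\beta+\frac1{\sqrt m}\sum_{j=1}^ms_j\phi(\theta_j^\top z_x),\qquad m=n^4 .
\]
Initially $\beta=0$ and $\theta_j=(w_j,0)$, where the $w_j\sim N(0,I_d)$ and the uniform signs $s_j$ are independent of each other and of the data.
The signs stay fixed.
We call $\theta_j$ a \emph{row}, the set $\{x\mid\theta_j^\top z_x>0\}$ its \emph{cap}, and $\max_x\theta_j^\top z_x$ its \emph{height}.

We train $\beta$ and all rows by gradient descent on half the training risk, with $\phi'(0)=0$.
Let $f_t$ be the network after $t$ steps and $r_t=y-f_t(X)$.
A step of size $\eta_t$ is
\begin{equation}\label{eq:gd}
\theta_j^+=\theta_j+s_jP_n\bigl[u\,\one\{\theta_j^\top z>0\}z\bigr],\qquad \beta^+=\beta+\sqrt m\,P_n[u],\qquad u=\frac{\eta_tr_t}{\sqrt m}.
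\end{equation}
We call $u\in\R^n$ the \emph{push}.
A row that is inactive on the sample never moves again.

Let $\chi_j(x)\in[0,1]$ be the fraction of the segment from $\theta_j$ to $\theta_j^+$ on which the row is active at $x$.
Integrating along this segment gives the exact identity
\begin{equation}\label{eq:secant}
\begin{gathered}
f_{t+1}(x)-f_t(x)=\frac{\eta_t}n\sum_lk_t(x,x_l)r_{t,l},\\
k_t(x,x')=1+\frac{z_x^\top z_{x'}}m\sum_j\chi_j(x)\one\{\theta_j^\top z_{x'}>0\}.
\end{gathered}
\end{equation}
Put $\mu=\E[\phi(v^\top x)]$ for a unit vector $v$, so that $\mu^2\le1/(4d)$.
The expected initial tangent kernel and its mean are
\begin{equation}\label{eq:ntk}
k(x,x')=1+(1+x^\top x')\Bigl(\frac14+\frac{\arcsin(x^\top x')}{2\pi}\Bigr),\qquad \lambda_0=\int k(x,\cdot)\,d\rho=\frac54+\mu^2 .
\end{equation}

\section{Noise Fitting with Small Steps}

We begin with the behavior that the large steps have to overcome.
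Small steps move the parameters by about $n^{(1+1/q)/2}$, which is too little to build spikes narrower than the sample spacing $n^{-1/q}$.
The following finite-width counterpart of the kernel results in \cite{rakhlin,buchholz,haas} is proved in Appendix~\ref{app:small}.

\begin{thm}\label{thm:small}
Let $\sigma^2>0$, and use any step sizes $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, possibly depending on $n$ and the data.
With high probability, the parameters converge and the limiting network $f_\infty$ interpolates.
For every $\delta_0>0$ there is a $c_0>0$ such that
\[
\liminf_{n\to\infty}\Pr\bigl[\|f_\infty-f^\star\|_\rho^2\ge c_0\bigr]\ge1-\delta_0 .
\]
\end{thm}

\section{Localization from Training}

We give the schedule in Section~\ref{subsec:schedule} and describe the estimator it produces in Section~\ref{subsec:ridge}.
Section~\ref{subsec:main} states the main theorem, and Section~\ref{subsec:outline} outlines its proof.

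\subsection{Step-Size Schedule}\label{subsec:schedule}

Let $\gamma>0$ be a small constant depending only on $d$, and define
\begin{equation}\label{eq:scales}
\begin{gathered}
\zeta=n^{-1/(7d+30)},\qquad a=\zeta^{23},\qquad \kappa=n\zeta^{48},\qquad b=\kappa^{-1/(q-2)},\qquad N=nb^q,\\
\Gamma=n^\gamma,\qquad \epsilon_*=\Bigl(\frac{\Gamma a^qb}N\Bigr)^{1/d},\qquad M_*=\frac1{\zeta^{49}a^q\sqrt m}.
\end{gathered}
\end{equation}
Caps of radius about $a$ will fit the noise.
Caps of radius up to about $b$, which hold up to about $N$ inputs, will fit the signal.

Put $L=2\lambda_0-1$, $T_0=\lceil3\log n/(4\log L)\rceil$ and $p_*=\mu/(\mu+\frac12)$.
The schedule starts with $T_0$ steps of size $2$.
It continues with six steps, S1 to S6, of sizes
\begin{equation}\label{eq:schedule}
\frac{\epsilon_*\sqrt m}{L^{T_0}},\qquad \frac{1-a}{\lambda_0},\qquad \frac{M_*}{\lambda_0a\epsilon_*},\qquad \frac25,\qquad \frac{2(p_*-a^2)}{1+\mu^2},\qquad \kappa .
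\end{equation}
All later steps have size $1$, and we call the first of them S7.

\subsection{The Learned Ridge Estimator}\label{subsec:ridge}

Away from the training inputs, the network ends up computing ridge regression with a kernel created during training.
We write $G$ both for a kernel and for its Gram matrix, and put $\bar y=P_n[y]$.

\begin{prop}\label{prop:ridge}
Let $\gamma$ be sufficiently small.
With high probability there are a number $\nu\asymp1$ and a continuous positive semidefinite kernel $G$ such that
\[
\sup_{t\ge n^5}\|f_t-\widehat f\|_\rho\le\zeta^{1/4},\qquad \widehat f=\bar y+G(\cdot,X)^\top(G+\nu I_n)^{-1}(y-\bar y\one).
\]
The kernel is rotation invariant and vanishes at distances above $Cb$.
Both $\nu$ and $G$ are determined by $\E[y]$, the signs $s_j$ and the initial norms $\|w_j\|$.
\end{prop}

\subsection{Main Result}\label{subsec:main}

Let $\mathcal M_rf(x)$ be the average of $f$ over the cap of radius $r$ around $x$, and put $\Omega(s)=\sup_{0<r\le s}\|\mathcal M_rf^\star-f^\star\|_\rho$.
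The operators $\mathcal M_r$ are contractions on $L^2(\rho)$ and continuous functions are dense, so $\Omega(s)\to0$ as $s\to0$ for every $f^\star$.

\begin{thm}\label{thm:main}
For every $d\ge10$ there is a $\gamma>0$ such that, for every data distribution as in Section~\ref{sec:setup}, gradient descent with the schedule of Section~\ref{subsec:schedule} satisfies the following.
\begin{enumerate}[(i)]
\item With high probability, for all $t\ge T_0+7$, a fraction $\frac12-o(1)$ of the rows are inactive on the whole sphere, and another fraction $\frac12-o(1)$ have caps of radius $\asymp a$.
Here $a=o(\min_{i\ne l}\|x_i-x_l\|)$.
\item With high probability, the training risk is at most $\exp(-\sqrt n)$ for all $t\ge n^5$, the parameters converge, and the limiting network $f_\infty$ interpolates.
\item The excess risk satisfies
\[
\sup_{n^5\le t\le\infty}\|f_t-f^\star\|_\rho^2=O_{\Pr}\bigl(n^{-\gamma}+\Omega(n^{-\gamma})^2\bigr).
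\]
\end{enumerate}
In particular, $f_\infty$ achieves benign overfitting.
\end{thm}

\begin{rmk}[Rates and Dimension]
For H\"older regression functions the rate is polynomial, with a small exponent that we have not optimized.
The restriction on $d$ comes from comparing two scales.
We control the heights of the normalized rows up to the sampling error $n^{-1/2}$, while a cap smaller than the closest pair of inputs has height below $n^{-4/q}$.
This requires $q>8$.
\end{rmk}

\subsection{Proof Outline}\label{subsec:outline}

\emph{(1) A Constant Residual.}
Steps of size $2$ are unstable only along the top eigenvector of the tangent matrix, which is nearly constant.
After $T_0$ steps this direction dominates the residual.
Its amplitude has a Gaussian contribution from the initialization, so no assumption on the labels is needed to keep it away from zero.
A constant push preserves the axis of each row and changes only its length and bias.

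\emph{(2) Marking the Short Rows.}
Steps S1 and S2 apply nearly opposite pushes of size $\epsilon\approx\epsilon_*$.
A row of initial length $R_j$ is left with a threshold of order $(\epsilon/R_j)(a+\epsilon/R_j)$.
The cancellation is needed because it makes large thresholds frequent enough for the signal to be learned later.

\emph{(3) Localization.}
Step S3 switches off the rows of one sign.
It enlarges the others so much that only their axes and thresholds still matter, and S4 brings their caps back to about a hemisphere.
A further push of relative size $p_*$ would close a hemisphere exactly, and S5 stops $a^2$ short of it.
Row $j$ is left with a cap of radius about $a+\epsilon/R_j$.
The unknown amplitude from part~(1) cancels here by homogeneity.

\emph{(4) Pruning.}
Step S6 switches off the caps of radius much larger than $b$, which the label noise could otherwise move too far.
Step S7 resets the output bias.
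The network is now nearly constant.

\emph{(5) Convergence and Consistency.}
From here on the features change little.
Apart from the output bias, the tangent matrix is close to $a^q(\nu I_n+G)$, with the diagonal term coming from the tiny caps.
Euclidean bounds on the residual are too weak to keep the rows in place, so we use the short range of $G$ to prove decay in the maximum norm.
This gives Proposition~\ref{prop:ridge}, and a ridge bound completes the proof.

\section{Conclusion}

A two-layer ReLU network with Gaussian initialization can learn the localized features that benign overfitting in fixed dimension calls for, and $O(\log n)$ gradient steps suffice to create them.
Our argument leaves open the dimensions $d<10$, minimax rates, and schedules without precisely chosen steps.
It also leaves open whether gradient flow can localize features at other widths or from other fixed initializations.

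\appendix

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

We bound the displacement of the parameters and then test the network against the noise.
In this appendix $\lesssim$ hides powers of $\log n$.

Let $\Delta_i=\min\{1,\min_{l\ne i}\|x_i-x_l\|\}$.
Since $\Pr[\Delta_i\le s]\le Cns^q$, we have $\E[1/\Delta_i]\le Cn^{1/q}$, and with high probability
\begin{equation}\label{eq:sep}
\min_i\Delta_i\ge n^{-2/q}/\log n .
\end{equation}
Also $\E[r_{0,i}^2\mid X]\le3/2$, so $\|r_0\|_n\le\log n$ with high probability.

\emph{The Gram Matrix.}
As functions of $x^\top x'$, both $k$ and $2-\|x-x'\|$ have $j$th Taylor coefficient $\asymp(j+1)^{-3/2}$.
Hence $k-c(2-\|x-x'\|)$ is positive semidefinite for some $c>0$.
Let $\psi$ be a smooth radial positive definite function on $\R^d$, supported in the unit ball, with $\psi(0)=1$.
By scaling, $\|x\|=c_\psi\int_0^\infty(1-\psi(x/s))\,ds$.
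Given $\alpha\in\R^n$, put $x_0=0$ and $\alpha_0=-\sum_{i\ge1}\alpha_i$.
Then
\[
\sum_{i,l\ge1}\alpha_i\alpha_l(2-\|x_i-x_l\|)=c_\psi\int_0^\infty\sum_{i,l\ge0}\alpha_i\alpha_l\,\psi\Bigl(\frac{x_i-x_l}s\Bigr)ds\ge c_\psi\sum_{i\ge1}\Delta_i\alpha_i^2,
\]
because the matrix in the integral is positive semidefinite and index $i$ decouples when $s<\Delta_i$.

Let $J_0$ be the Jacobian of the sample predictions at initialization.
By Hoeffding's inequality, $J_0J_0^\top$ differs from the Gram matrix of $k$ by $\lesssim n^{-1}$ in operator norm, and that Gram matrix has row sums $n(\lambda_0+o(1))$.
Thus, with high probability and with $\lambda\asymp n^{-2/q}/\log n$,
\begin{equation}\label{eq:gram}
J_0J_0^\top\succeq c\operatorname{diag}(\Delta_i)\succeq\lambda I_n,\qquad \|J_0\|_\op^2\le1.3n .
\end{equation}

\emph{Nearby Jacobians.}
Consider the Euclidean ball of radius $\mathcal R=n^{1/2+1/q}\log^2n$ around the initial parameters.
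Let $J$ be the Jacobian at a point of the ball, or its average over a segment in the ball.
Put $h=(\mathcal R^2/m)^{1/4}$.
At most a fraction $2h^2$ of the rows are farther than $h$ from their initial value somewhere on the segment.
Any other row can change its gate at $x_i$ only if $|w_j^\top x_i|\le2h$.
The $(i,l)$ entry of $(J-J_0)(J-J_0)^\top$ is therefore at most
\[
4h^2+\frac2m\sum_j\one\{|w_j^\top x_i|\le2h,\ |w_j^\top x_l|\le2h\}
\]
in absolute value.
Given the inputs, the event in the sum has probability at most $Ch$.
Averaged over $x_l$, for $l\ne i$, its probability is at most $Ch^2\E[\|w_j\|^{-2}]$.
Hoeffding's inequality over the rows and Bernstein's inequality over the inputs bound all row sums by $\lesssim nh^2+h+n^{-1}\lesssim n^{-1/2+1/q}$.
Hence, with high probability and for all such $J$,
\begin{equation}\label{eq:jac}
\|J-J_0\|_\op\le\varepsilon_n\sqrt\lambda,\qquad \varepsilon_n\lesssim n^{-1/4+3/(2q)}\to0 .
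\end{equation}

\emph{Convergence.}
We use the path-length argument of \cite{oymak}.
A step changes the parameters by $\eta_tJ^\top r_t/n$ and the residual by $-\eta_tJ'J^\top r_t/n$, where $J'$ is the average Jacobian along the step.
If the step stays in the ball, \eqref{eq:gram} and~\eqref{eq:jac} give
\[
\|r_{t+1}\|_2^2\le\|r_t\|_2^2-\frac{\eta_t}{2n}\|J^\top r_t\|_2^2,\qquad \|J^\top r_t\|_2\ge\frac{\sqrt\lambda}2\|r_t\|_2 .
\]
The length of the step is then at most $8(\|r_t\|_2-\|r_{t+1}\|_2)/\sqrt\lambda$, and these bounds sum to at most $\mathcal R/2$.
The next step has length at most $2\|r_0\|_n\le\mathcal R/2$, so by induction all steps stay in the ball.
The parameters converge, and $r_t\to0$ because $\sum_t\eta_t=\infty$.

Let $\Theta$ be the total displacement.
By~\eqref{eq:jac}, its component orthogonal to the row space of $J_0$ has norm at most $C\varepsilon_n\mathcal R$, and $\|J_0\Theta-r_0\|_2\le\varepsilon_n\sqrt\lambda\mathcal R$.
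Therefore
\begin{equation}\label{eq:disp}
\|\Theta\|_2\le C\Bigl(\sum_ir_{0,i}^2/\Delta_i\Bigr)^{1/2}+C\varepsilon_n\mathcal R=O_{\Pr}\bigl(n^{(1+1/q)/2}\bigr),
\end{equation}
where we used $\varepsilon_n\mathcal R\lesssim n^{1/4+5/(2q)}$ and $q>8$.

\emph{Excess Risk.}
Fix a small $\tau>0$.
Independently of the training, draw $x_i'$ uniformly from the cap of radius $\tau n^{-1/q}$ around $x_i$.
Let $I=\{i\mid\Delta_i>2\tau n^{-1/q}\}$ and $\mathcal L(f)=\frac1n\sum_{i\in I}\xi_i(f(x_i)-f(x_i'))$.
Interpolation gives
\begin{equation}\label{eq:test}
\frac1n\sum_{i\in I}\xi_i^2=\mathcal L(f_0-f^\star)+\mathcal L(f_\infty-f_0)+\frac1n\sum_{i\in I}\xi_i(f_\infty-f^\star)(x_i').
\end{equation}
The $\xi_i$ are independent and centered given the inputs, so the first term on the right is $O_{\Pr}(n^{-1/2})$.
The points $x_i'$ are also an i.i.d.\ uniform sample, so~\eqref{eq:jac} holds for them too.
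The second term is thus $V^\top\Theta+o(1)$ with high probability, where
\[
V=\frac1n\sum_{i\in I}\xi_i\bigl(\nabla f_0(x_i)-\nabla f_0(x_i')\bigr),\qquad \E[\|V\|_2^2]\le C\tau n^{-1-1/q}.
\]
Here $\nabla$ is the parameter gradient, and we used $k(x,x)-k(x,x')\le C\|x-x'\|$.

The expected fraction of indices outside $I$ is at most $C\tau^q$.
By~\eqref{eq:disp}, we can therefore fix $\tau$ so that the last term of~\eqref{eq:test} is at least $\sigma^2/2$ with probability at least $1-\delta_0/2$ for large $n$.
The caps indexed by $I$ are disjoint.
Given the training, the square of that term thus has expectation at most $C\tau^{-q}\|f_\infty-f^\star\|_\rho^2$.
Markov's inequality proves the theorem with $c_0=c\,\delta_0\tau^q\sigma^4$.\qed

\section{Cap and Kernel Lemmas}

This appendix fixes conventions and collects the estimates for a single gradient step.

\subsection{Scales and Conditioning}

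We write $\tO(s)$ for a quantity bounded by $\Gamma^Cs$, where $C$ depends on $d$ but not on $\gamma$.
For vectors the bound applies to every entry.
Powers of $\log n$ are $\tO(1)$.
Only finitely many such constants occur, and we choose $\gamma$ so small that each factor $\Gamma^C$ is at most $\zeta^{-1/100}$.

Put $\delta=\zeta^{50}$.
From $n=\zeta^{-(7q+37)}$ and $q\ge9$ we obtain
\begin{equation}\label{eq:relations}
\begin{gathered}
n^{-1/2}\le\delta,\qquad n^{-23/7}\le a^q\le\zeta^7n^{-2},\qquad ma^q\ge\zeta^{-193},\qquad \kappa\ge\zeta^{-52},\\
\zeta^8\le b\le\zeta^7,\qquad N=b^2\zeta^{-48},\qquad (\epsilon_*/a)^d=\Gamma\zeta^{25}/b,\\
M_*=\zeta^{25-9q}\ge\max\{\zeta^{-56},\ \zeta^{-1}an^{1-2/q}\}.
\end{gathered}
\end{equation}
The last bound amounts to $2q+74/q\ge26$.
By~\eqref{eq:sep}, with high probability all distances in the sample exceed $a\log n$.

Write $w_j=R_jv_j$ with $\|v_j\|=1$.
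The population mean of the initial residual is
\[
Z=\E[y]-\frac\mu{\sqrt m}\sum_js_jR_j,
\]
which converges in law to a nondegenerate Gaussian.
By this fact, the law of large numbers and Chernoff bounds at dyadic levels, with high probability
\begin{equation}\label{eq:radii}
\begin{gathered}
\frac1{\log n}\le|Z|\le\log n,\qquad n^{-1/2}\le R_j\le\log n\ \text{ for all }j,\qquad \frac1m\sum_jR_j^{-2}\le C,\\
\Bigl|\frac1m\sum_js_j\Bigr|\le\frac1n,\qquad \#\{j\mid s_j=s,\ R_j\le r\}\asymp mr^d\quad(s=\pm1,\ \zeta^{26}\le r\le1).
\end{gathered}
\end{equation}
Set $\epsilon=|Z|\epsilon_*$.
Then $\epsilon\ge\zeta^{25}$ and $(\epsilon/a)^d=\tO(\zeta^{17})$, so $\epsilon=o(a)$.
Negating the labels, the signs and $\beta$ negates $f_t$ and $Z$ and leaves all rows unchanged.
We may therefore assume that $(-1)^{T_0}Z<0$.

Unless stated otherwise, we condition on lengths and signs satisfying~\eqref{eq:radii}, and call a number \emph{fixed} if they determine it.
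The axes $v_j$ remain independent and uniform.
A \emph{reference row} is a vector $(Wv_j,H-W)$ with fixed scalars $W$ and $H$, which may depend on $j$.
A network of reference rows has an expected output that does not depend on $x$.

\subsection{Spherical Caps}

For a row $\theta$, let $\rho_\theta$ be the mass of its cap, and define
\[
g(\theta)=\E[\one\{\theta^\top z_x>0\}z_x],\qquad g_n(\theta)=P_n[\one\{\theta^\top z>0\}z].
\]
For a unit vector $v$, the variable $v^\top x$ has density $q\mu(1-s^2)^{q/2-1}$ on $(-1,1)$.
Hence, for $W>0$,
\begin{equation}\label{eq:g}
g(Wv,-W\tau)=(Q(\tau)v,S(\tau)),\qquad Q(\tau)=\mu(1-\tau^2)_+^{q/2},\quad S(\tau)=\Pr[v^\top x>\tau].
\end{equation}
We call $\tau$ the \emph{threshold} of this row.
The first lemma records what we need from the density.

\begin{lem}\label{lem:caps}
\begin{enumerate}[(i)]
\item $\|g(\theta)-g(\bar\theta)\|\le C\|\theta-\bar\theta\|/\|\bar\theta\|$ for $\bar\theta\ne0$.
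\item The height of $\theta$ is at most $C\|\theta\|\rho_\theta^{2/q}$, and $g(\theta)^\top z_x\ge\rho_\theta/4$ on its cap.
\item Let $\bar\theta=(Wv,H-W)$ with $W>0$ and $H\le CW\ell^2$, and let $h\le C\ell^2$.
A row within distance $Wh$ of $\bar\theta$ is active only within distance $O(\ell)$ of $v$.
Its gate differs from that of $\bar\theta$ only on the slab $|\bar\theta^\top z_x|\le2Wh$.
The slab has probability $O(\ell^{q-2}h)$ when either $x$ or $v$ is uniform.
\end{enumerate}
\end{lem}

\begin{proof}
Two gates differ only where $|\bar\theta^\top z_x|\le\sqrt2\|\theta-\bar\theta\|$.
If the weight part of $\bar\theta$ has norm at least $\|\bar\theta\|/4$, the bounded density gives (i).
Otherwise $|\bar\theta^\top z_x|\ge\|\bar\theta\|/2$ everywhere, which also gives (i).
For (ii), we have $S(\tau)\asymp(1-\tau)^{q/2}$ on $[0,1]$.
On the cap, $Q(\tau)v^\top x+S(\tau)$ is at least $S(\tau)$ if $\tau\ge0$, and at least $\frac12-\mu\ge\frac14$ otherwise.
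In (iii), the cap and the slab lie in $\{v^\top x\ge1-O(\ell^2)\}$, where the density is $O(\ell^{q-2})$.
\end{proof}

Every cap lies between two members of a deterministic family of polynomially many caps whose masses differ by at most $1/n$.
Bernstein's inequality and a union bound over this family show that, with high probability,
\begin{equation}\label{eq:empirical}
\|g_n(\theta)-g(\theta)\|\le C\sqrt{\frac{\rho_\theta\log n}n}+\frac{C\log n}n\qquad\text{for all }\theta .
\end{equation}
We work on this event.
The last coordinate of~\eqref{eq:empirical} controls the number of inputs in every cap.

We say that a push has \emph{level} $U$ if $u_i=U(1+\tO(\delta))$ for all $i$.
For such a push, \eqref{eq:empirical} and Lemma~\ref{lem:caps}(i) give
\begin{equation}\label{eq:onestep}
\bigl\|P_n[u\one\{\theta^\top z>0\}z]-Ug(\bar\theta)\bigr\|=|U|\,\tO\Bigl(\delta+\frac{\|\theta-\bar\theta\|}{\|\bar\theta\|}\Bigr).
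\end{equation}
The next lemma says when a downward push switches a row off.

\begin{lem}\label{lem:kill}
Let $\theta^+=\theta-P_n[u\one\{\theta^\top z>0\}z]$ with all $u_i\ge U>0$.
Then $(\theta^+)^\top z_x\le\theta^\top z_x$ for all $x$.
For a sufficiently large constant $C$:
\begin{enumerate}[(i)]
\item if $\rho_\theta\ge C\log n/n$ and $U\rho_\theta^{1-2/q}\ge C\|\theta\|$, then $\theta^+$ is inactive everywhere;
\item if $U\ge C\|\theta\|n^{1-2/q}\log n$, then $\theta^+$ is inactive on the sample.
\end{enumerate}
\end{lem}

\begin{proof}
Since $z_x^\top z_{x'}\ge0$, the preactivation at $x$ falls by at least $Ug_n(\theta)^\top z_x\ge0$.
In case (i), this is at least $U\rho_\theta/8$ on the cap, which exceeds the height, by~\eqref{eq:empirical} and Lemma~\ref{lem:caps}(ii).
In case (ii), either (i) applies or the height is $O(\|\theta\|(\log n/n)^{2/q})\le U/n$.
An input in the cap lowers its own preactivation by at least $2U/n$.
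\end{proof}

\subsection{Kernels near Initialization}

Let $\K=(k(x_i,x_l)/n)_{i,l}$ and $\K_t=(k_t(x_i,x_l)/n)_{i,l}$.
Near reference rows, the change of the kernel is almost rotation invariant, and so it almost preserves constant vectors.

\begin{lem}\label{lem:kernel}
Fix $h\ge n^{-2}$ and two families of reference rows within $2\epsilon$ of the initial rows.
There is a fixed $\varsigma=O(\epsilon)$ such that the following holds with high probability.
If the rows before and after step $t$ are within $h$ of the respective families, then
\[
\|\K_t-\K\|_\infty=\tO(\epsilon+h),\qquad (\K_t-\K)\one=\varsigma\one+\tO(\epsilon\delta+h).
\]
If both families consist of the initial rows, then $\|\K_t-\K\|_\infty=\tO(h)$.
\end{lem}

\begin{proof}
Let $\bar\theta_j$ be any fixed convex combination of the two reference rows.
If $R_j\ge4\epsilon$, its weight part has norm at least $R_j/2$.
The other rows form a fraction $O(\epsilon^d)\le n^{-2}$.
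By~\eqref{eq:radii}, for every $x$ and $h'\ge n^{-2}$,
\[
\frac1m\sum_j\Pr[|\bar\theta_j^\top z_x|\le h']\le Ch'.
\]
Let $\bar k$ be the expectation of the kernel~\eqref{eq:secant} formed from the reference rows.
The display with $h'=2h$, integrated along the segments, and Hoeffding's inequality over the axes give $k_t=\bar k+\tO(h)$ on the sample.
With $h'=3\epsilon$, the display gives $|\bar k-k|\le C\epsilon$.
The kernel $\bar k-k$ is rotation invariant, so $\varsigma=\int(\bar k-k)(x,\cdot)\,d\rho$ does not depend on $x$.
Hoeffding's inequality over the inputs gives $P_n[(\bar k-k)(x_i,\cdot)]=\varsigma+\tO(\epsilon\delta)$ for all $i$.
For the initial rows, $\bar k=k$.
\end{proof}

\section{Proofs for the Localization Steps}

All lemmas in this appendix and the next hold with high probability.
A superscript $(i)$ denotes the state after step S$i$.

\subsection{A Constant Residual}

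The first $T_0$ steps perform a power iteration while the rows barely move.

\begin{lem}\label{lem:power}
The matrix $\K$ has an eigenvector $e=\one+\tO(\delta)$ with eigenvalue $\widehat\lambda=\lambda_0+\tO(\delta)$, and
\[
r_{T_0}=-\Lambda e+\tO(1),\qquad \Lambda=|Z|L^{T_0}(1+\tO(\delta)).
\]
Up to this time, every row and $\beta/\sqrt m$ move by $\tO(n^{-5/4})$.
\end{lem}

\begin{proof}
Hoeffding's inequality gives $\K\one=\lambda_0\one+\tO(\delta)$, so some eigenvalue is $\widehat\lambda=\lambda_0+\tO(\delta)$.
Since $\K\succeq0$ has trace $2$, all other eigenvalues lie in $[0,3/4]$.
The eigenvector with $\|e\|_n=1$ and the appropriate sign thus satisfies $\|e-\one\|_n=\tO(\delta)$.
The identity $e=\K e/\widehat\lambda$ and the bound $\|\K u\|_\infty\le2\|u\|_n$ make this estimate entrywise.

On $e^\perp$ the matrix $I-2\K$ is a contraction, and telescoping gives $\|(I-2\K)^tu\|_\infty\le\|u\|_\infty+4t\|u\|_n$ there.
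Hence $\|(I-2\K)^t\|_\infty\le CL^t$ for $t\le T_0$.
Before conditioning, Hoeffding's inequality over the signs gives $r_0=\tO(1)$, and Chebyshev's inequality over the sample gives $P_n[r_0]=Z+\tO(\delta)$.
It follows that $(I-2\K)^{T_0}r_0=-\Lambda e+\tO(1)$ with $\Lambda$ as stated.

Suppose that $\|r_s\|_\infty\le2CL^s\|r_0\|_\infty$ for all $s\le t$, where $t<T_0$.
Since $L^{T_0}\asymp n^{3/4}$, the movement up to time $t+1$ is $\tO(n^{-5/4})$.
Lemma~\ref{lem:kernel} and variation of constants in $r_{s+1}=(I-2\K_s)r_s$ give
\[
\|r_{t+1}-(I-2\K)^{t+1}r_0\|_\infty=\tO(n^{-5/4})L^t\|r_0\|_\infty .
\]
This closes the induction and proves the lemma.
\end{proof}

\subsection{Two Nearly Opposite Pushes}

Steps S1 and S2 cancel the constant part of the residual up to a factor $a$.
We check that the remainder is still constant to relative accuracy $\tO(\delta)$.

\begin{lem}\label{lem:pulse}
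There is a fixed $a'\asymp a$ such that $\theta_j^{(2)}=\bar\theta_j^{(2)}+\tO(\epsilon\delta)$ for all $j$, where
\[
\bar\theta_j^{(1)}=(w_j,0)-s_j\epsilon(\mu v_j,\tfrac12),\qquad \bar\theta_j^{(2)}=\bar\theta_j^{(1)}+s_j(1-a')\epsilon\,g(\bar\theta_j^{(1)}).
\]
The push of S3 has a level $M=|Z|M_*(1+o(1))$.
\end{lem}

\begin{proof}
We have $n^{-3/4}\le a\delta$ and $n^{-5/4}\le\epsilon a\delta$.
By Lemma~\ref{lem:power}, the push of S1 is $-\widehat\epsilon e+\tO(\epsilon a\delta)$ with $\widehat\epsilon=\epsilon(1+\tO(\delta))$.
As $n^{-5/4}/R_j\le\delta$, equation~\eqref{eq:onestep} gives $\theta_j^{(1)}=\bar\theta_j^{(1)}+\tO(\epsilon\delta)$.
By Lemma~\ref{lem:kernel}, the matrix $\K_t$ of this step maps $e$ to $(\widehat\lambda+\varsigma_1)e+\tO(\epsilon\delta)$, with a fixed $\varsigma_1=O(\epsilon)$.
Since $\epsilon\le a$, equation~\eqref{eq:secant} yields
\[
r^{(1)}/\sqrt m=\widehat\epsilon(\widehat\lambda+\varsigma_1)e+\tO(\epsilon a\delta).
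\]
The push of S2 therefore has level $(1-a')\epsilon$, where $1-a'=(1-a)(1+\varsigma_1/\lambda_0)$ and $a'=a+O(\epsilon)$.
Since $\|\bar\theta_j^{(1)}\|\ge\epsilon/2$, equation~\eqref{eq:onestep} proves the claim about the rows.
A second use of Lemma~\ref{lem:kernel} gives, with $\varsigma_2=O(\epsilon)$,
\[
r^{(2)}/\sqrt m=\widehat\epsilon(\widehat\lambda+\varsigma_1)\Bigl[1-\frac{1-a}{\lambda_0}(\widehat\lambda+\varsigma_2)\Bigr]e+\tO(\epsilon a\delta).
\]
The bracket equals $a(1+o(1))$.
Multiplying by the size of S3 completes the proof.
\end{proof}

\subsection{From Hemispheres to Small Caps}

From now on we divide all rows and pushes by $M$, and write $\vartheta_j=\theta_j/M$.
The row update in~\eqref{eq:gd} keeps its form, and
\begin{equation}\label{eq:rescaled}
f=\beta+\frac Am\sum_js_j\phi(\vartheta_j^\top z),\qquad A=\sqrt mM=\frac{|Z|(1+o(1))}{\zeta^{49}a^q}.
\end{equation}
Fix a large constant $C_0$.
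A row with $s_j=1$ is \emph{regular} if $R_j\ge C_0\epsilon$, and \emph{stray} otherwise.
The stray rows form a fraction $O(\epsilon^d)$.
For regular rows put $\epsilon_j=\epsilon/R_j$ and $\ell_j=a+\epsilon_j$.
The next lemma follows the planar map~\eqref{eq:g} through S5.

\begin{lem}\label{lem:jump}
\begin{enumerate}[(i)]
\item After S3, all rows with $s_j=-1$ are inactive on the sample.
Those with $R_j\ge C_0\epsilon$ are inactive everywhere, and the others contribute at most $\zeta^7$ to $|f|$.
\item Each regular row satisfies $\vartheta_j^{(5)}=\bar\vartheta_j^{(5)}+\tO(\delta)$ for a reference row $\bar\vartheta_j^{(5)}=(W_jv_j,H_j-W_j)$ with $W_j\asymp1$ and $H_j\asymp\ell_j^2$.
Each stray row satisfies $\|\vartheta_j^{(5)}\|\le C$.
\item The pushes of S6 and S7 have levels $-p$ and $p$, for a fixed $p\asymp\kappa$, and $|\beta^{(7)}|\le CA$.
\end{enumerate}
\end{lem}

\begin{proof}
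(i) Step S3 pushes these rows down.
If $R_j\ge C_0\epsilon$, the cap has mass at least $1/4$ and Lemma~\ref{lem:kill}(i) applies.
Otherwise $\|\theta_j^{(2)}\|=O(\epsilon)$, and Lemma~\ref{lem:kill}(ii) applies by the last line of~\eqref{eq:relations}.
Activations only decrease, so the total contribution is $O(\sqrt m\epsilon^{d+1})\le\zeta^7$.

(ii) Let $j$ be regular.
The threshold of $\bar\theta_j^{(1)}$ is some $\tau'\asymp\epsilon_j$.
The bias of $\bar\theta_j^{(2)}$ is $-\epsilon[\frac12-S(\tau')+a'S(\tau')]$, so its threshold is
\[
\tau_j\asymp\epsilon_j(a+\epsilon_j),\qquad\text{and}\qquad \frac1m\sum_{j\text{ regular}}\tau_j=O(\epsilon a)
\]
by~\eqref{eq:radii}.
Taking $C_0$ large makes all $\tau_j$ as small as we need.
Since $\|\theta_j^{(2)}\|/M\le\delta$, equation~\eqref{eq:onestep} shows that $\vartheta_j^{(3)}$ is within $\tO(\delta)$ of
\[
\bar\vartheta_j^{(3)}=(Q(\tau_j)v_j,S(\tau_j)),
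\]
which is active everywhere.
Also $\beta^{(3)}/A=1+\tO(\delta)$.

Suppose that the regular rows are within $\tO(\delta)$ of bounded reference rows, the stray rows are bounded, and $\beta/A$ is within $\tO(\delta)$ of a fixed number.
Hoeffding's inequality over the axes then gives $f(X)/A=F\one+\tO(\delta)$, where the fixed number $F$ is the expected output of the reference network.
The labels contribute only $O(1/A)$.
If $F\asymp1$, the next step, of size $\eta$, thus has a push of level $-\eta F$.
We apply this observation three times, using~\eqref{eq:onestep} to move the reference rows through S4 and S5.

After S3 we have $F=1+\frac1m\sum_{j\text{ regular}}S(\tau_j)=\frac54+O(\epsilon a)$.
So S4 has level $-p_4$ with $p_4=\frac12+O(\epsilon a)$, and
\[
\bar\vartheta_j^{(4)}=(Q(\tau_j)v_j,S(\tau_j)-p_4).
\]
After S4 we have $F=\frac12+\frac12\mu^2+O(\epsilon a)$.
So S5 has level $-p_5$ with $p_5=p_*-a^2+O(\epsilon a)$, and $\bar\vartheta_j^{(5)}=\bar\vartheta_j^{(4)}-p_5g(\bar\vartheta_j^{(4)})$.
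Since $p_*<1/4$, we get $W_j\in[\mu/2,\mu]$.
The height is $H_j=H(\tau_j,p_4,p_5)$, where
\[
H(\tau,p_4,p_5)=(Q+S)(\tau)-p_4-p_5\,(Q+S)\Bigl(\frac{p_4-S(\tau)}{Q(\tau)}\Bigr).
\]
This function is smooth near $(0,\frac12,p_*)$, and at that point
\[
H=0,\qquad \partial_{p_5}H=-(\mu+\tfrac12),\qquad \partial_\tau H=q\mu(qp_*-1).
\]
The last number is positive exactly when $2\mu>1/(d-2)$.
This holds because H\"older's inequality, with the second and fourth moments of $v^\top x$, gives $2\mu=\E|v^\top x|\ge(3d)^{-1/2}$.
As $\epsilon a=o(a^2)$, we conclude that $H_j\asymp a^2+\tau_j\asymp\ell_j^2$.
The stray rows stay bounded because the three pushes are bounded.

(iii) After S5 we have $F=\frac12-p_*+o(1)$, so S6 has level $-p$ with $p=\kappa F$.
This step lowers every activation.
Hence $f^{(6)}(X)/A=-p(1+\tO(\delta))+O(1)$, and $1/\kappa\le\delta$ shows that S7 has level $p$.
A unit step sets $\beta$ to $\bar y$ minus the sample mean of the hidden output, which is $O(A)$.
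\end{proof}

\subsection{Pruning}

By Lemma~\ref{lem:kill}(i) and $\kappa b^{q-2}=1$, there is a constant $C_1$ such that S6 switches off, on the whole sphere, every regular row with $\epsilon_j>C_1b$.
We call the other regular rows \emph{local} if $\epsilon_j\le a$, and \emph{wide} otherwise.
The local rows form a fraction $\frac12-o(1)$.
For local and wide rows put $N_j=1+n\ell_j^q$.
A cap of radius $O(\ell_j)$ contains $\tO(N_j)$ inputs, and
\begin{equation}\label{eq:Nj}
\zeta^{48}N_j=\zeta^{48}+\ell_j^2(\ell_j/b)^{q-2}\le C\ell_j^2,\qquad \zeta^{48}\sqrt{N_j}\le C\zeta^{24}\ell_j\le C\zeta\ell_j^2 .
\end{equation}

Write $\langle Y_j\rangle=(ma^q)^{-1}\sum_jY_j$ for a sum over the local and wide rows, and $\langle Y_j\rangle_{\mathrm w}$ for the same sum over the wide rows.
For $a\le\ell\le C_1b$, at most $Cm(\epsilon/\ell)^d$ rows have $\epsilon_j\ge\ell$, and $\epsilon^d/a^q=|Z|^d\Gamma b/N$.
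Summing over dyadic $\ell$ gives the first two of the following bounds, and Cauchy--Schwarz gives the third:
\begin{equation}\label{eq:moments}
\langle\ell_j^q\rangle_{\mathrm w}=\tO(\zeta^{17}),\qquad \langle\ell_j^qN_j\rangle=\tO(1),\qquad \langle\ell_j^q\sqrt{N_j}\rangle_{\mathrm w}=\tO(\zeta^8).
\end{equation}

Suppose that, given the sample, $Y_j\in[0,2]$ is a function of $v_j$ that vanishes unless $\|v_j-x\|\le C\ell_j$.
Then $\langle\E Y_j\rangle\le C$.
By Bernstein's inequality and $ma^q\ge\zeta^{-193}$,
\begin{equation}\label{eq:axes}
|\langle Y_j\rangle-\langle\E Y_j\rangle|\le\zeta^{90}
\end{equation}
except with probability $n^{-30}$.
Weights up to $N_j\le\zeta^{-35}$ increase the error to at most $\zeta^{55}$.
For each $x$ we use $O(n)$ instances of~\eqref{eq:axes}.
We call $x$ \emph{good} if these instances and the bounds~\eqref{eq:Gsums} below hold at $x$.
By a union bound and Fubini's theorem, with high probability all inputs are good and the remaining points have mass at most $n^{-10}$.
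A good point is \emph{admissible} if it is an input or has distance more than $a\log n$ from every input.

The last lemma of this appendix describes the state from which the network converges.

\begin{lem}\label{lem:state}
\begin{enumerate}[(i)]
\item Each local or wide row has $\vartheta_j^{(7)}=\bar\vartheta_j+\tO(\zeta^{48}\sqrt{N_j})$, where $\bar\vartheta_j$ is a reference row with weight norm $\asymp1$ and height at most $C\ell_j^2$.
For a small constant $c_1$, the height is $\asymp\ell_j^2$ whenever $\epsilon_j\le c_1b$.
\item Each stray row has height at most $Cb^2$ after S7.
If it is active on the sample, there is an $N_j\in[1,CN]$ such that every vector within $\zeta^{48}N_j$ of $\vartheta_j^{(7)}$ has height at most $Cb^2$ and is active on $\tO(N_j)$ inputs.
\item There is a number $\beta'=O(A)$ with $f^{(7)}(x)=\beta'+\tO(\zeta)$ at all admissible $x$.
\end{enumerate}
\end{lem}

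\begin{proof}
(i) For a local row take $\bar\vartheta_j=\bar\vartheta_j^{(5)}$.
Its cap contains at most one input $x_i$, so S6 and S7 each move it by $O(\kappa/n)=O(\zeta^{48})$.
The two moves cancel up to $\tO(\delta)$ unless S6 switches the row off at $x_i$.
That requires $|\bar\vartheta_j^\top z_{x_i}|\le C\zeta^{48}$.

For a wide row put $\bar\vartheta_j^{(6)}=\bar\vartheta_j^{(5)}-pg(\bar\vartheta_j^{(5)})$ and $\bar\vartheta_j=\bar\vartheta_j^{(6)}+pg(\bar\vartheta_j^{(6)})$.
Both moves have size $O(\kappa\ell_j^q)=O(\ell_j^2(\ell_j/b)^{q-2})$, which gives the claims about norm and height.
In each step, \eqref{eq:empirical} and the inexact level of the push add an error $\tO(\zeta^{48}\sqrt{N_j})$.
By Lemma~\ref{lem:caps}(iii), which applies because of~\eqref{eq:Nj}, the existing error grows by a factor at most $1+C\kappa\ell_j^{q-2}\le C$.

(ii) By Lemma~\ref{lem:kill}(i), either S6 switches a stray row off everywhere, or its cap after S5 has mass $\rho_j\le Cb^q$.
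In the second case write $\vartheta_j^{(5)}=(Wv,H-W)$ and $\ell=\max\{\rho_j,1/n\}^{1/q}$.
Then $W\le C$, $\ell\le Cb$ and $H\le CW\ell^2$.
If the row is inactive on the sample after S6, it never moves again and we are done.

Otherwise let $N_j\ge1$ be the number of inputs in its cap after S5.
By~\eqref{eq:empirical}, $N_j\le CN$ and $n\ell^q=\tO(N_j)$.
Step S6 lowered the preactivation on the cap by at least $c\zeta^{48}N_j$ without closing it, so $\zeta^{48}N_j\le CW\ell^2$.
Steps S6 and S7 move the row by $O(\zeta^{48}N_j)$, and Lemma~\ref{lem:caps}(iii) gives the claim.

(iii) The stray rows contribute $O(A\epsilon^db^2)=\tO(b/\zeta)=\tO(\zeta^6)$, and the negative rows at most $\zeta^7$.
Replace each local and wide row by $\bar\vartheta_j$.
At an admissible $x$, a local row whose moves did not cancel matters only if $x$ is its input, and then $|\bar\vartheta_j^\top z_x|\le C\zeta^{48}$.
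By~\eqref{eq:rescaled}, \eqref{eq:moments}, \eqref{eq:axes} and Lemma~\ref{lem:caps}(iii), the replacement changes $f(x)$ by
\[
\tO(\zeta^{-49})\Bigl(\delta+\zeta^{48}\cdot\frac{\zeta^{48}}{a^2}+\zeta^{48}\cdot\zeta^8\Bigr)=\tO(\zeta).
\]
By~\eqref{eq:axes}, the output of the reference rows is within $\tO(\zeta^{41})$ of its expectation, which does not depend on $x$.
\end{proof}

\section{Convergence and Excess Risk}

We identify the kernel of the localized network, prove that the residual decays in the maximum norm, and deduce the results of Sections~\ref{subsec:ridge} and~\ref{subsec:main}.

\subsection{The Learned Kernel}

Define
\[
B(x,x')=z_x^\top z_{x'}\bigl\langle\Pr[\bar\vartheta_j^\top z_x>0,\ \bar\vartheta_j^\top z_{x'}>0]\bigr\rangle,
\]
and let $G$ be the same expression with $\langle\cdot\rangle_{\mathrm w}$.
Both kernels are fixed, continuous, rotation invariant and positive semidefinite.
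The local part $B-G$ has a constant diagonal $\nu\asymp1$ and vanishes at distances above $Ca$.
On the sample, $B=\nu I+G$.

The kernel $G$ vanishes at distances above $Cb$, and the dyadic count behind~\eqref{eq:moments} gives
\[
0\le G(x,x')=\tO\Bigl(\frac b{N(a+\|x-x'\|)}\Bigr).
\]
Since $b/(a\sqrt N)=\zeta$, it follows that $\sup G=\tO(N^{-1/2})$.
Integration gives $\Gamma':=n\int G(x,\cdot)\,d\rho=\tO(1)$ and $n\int G(x,\cdot)^2d\rho=\tO(1/N)$.
By Bernstein's inequality over the inputs, at a given point or input $x$,
\begin{equation}\label{eq:Gsums}
\sum_lG(x,x_l)=\Gamma'+\tO(N^{-1/2}),\qquad \sum_lG(x,x_l)^2=\tO(1/N),
\end{equation}
except with probability $n^{-30}$.
Note that $N^{-1/2}\le\zeta^{16}$.

Put $\omega=a^q/n$.
The next lemma turns the spectral gap into decay in the maximum norm, using exponential weights as in the Combes--Thomas argument \cite{combes}.

\begin{lem}\label{lem:semigroup}
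Let $V$ be diagonal with entries in $[\frac34\nu,2\nu]$.
For all $t\ge0$,
\[
\|(I-\omega(V+G))^t\|_\infty\le\tO(1)(1-\omega\nu/2)^t .
\]
In particular, $\|(\nu I+G)^{-1}\|_\infty=\tO(1)$.
\end{lem}

\begin{proof}
Let $u_t=(I-\omega(V+G))^tu_0$ with $\|u_0\|_\infty\le1$, and fix $i$.
Let $D$ be diagonal with $D_{ll}=\exp(-\|x_l-x_i\|/(Kb))$, where $K\ge1$.
Because $G$ has range $Cb$, each entry of $DGD^{-1}-G$ is at most $C/K$ times the entry of $G$ in absolute value.
By~\eqref{eq:Gsums} and Schur's test, some $K=\tO(1)$ gives $\|DGD^{-1}-G\|_\op\le\nu/4$.
Since $\|I-\omega(V+G)\|_\op\le1-\frac34\omega\nu$, we get
\[
\|Du_t\|_2\le(1-\omega\nu/2)^t\|D\one\|_2 .
\]
Counting inputs in the caps of radii $Kb,2Kb,\ldots$ around $x_i$ gives $\|D\one\|_2^2=\tO(N)$.
We have $D_{ll}\ge c$ wherever $G_{il}\ne0$, so Cauchy--Schwarz and~\eqref{eq:Gsums} yield $|(Gu_t)_i|\le\tO(1)(1-\omega\nu/2)^t$.
Inserting this in $|u_{t+1,i}|\le(1-\frac34\omega\nu)|u_{t,i}|+\omega|(Gu_t)_i|$ proves the first claim.
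The Neumann series gives the second.
\end{proof}

\subsection{Residual Decay}

We now count time from the end of S7, and put $B_t=(k_t-1)/a^q$.
With $\Pi u=u-P_n[u]\one$, equation~\eqref{eq:secant} becomes
\begin{equation}\label{eq:final}
f_{t+1}(x)=f_t(x)+P_n[r_t]+\omega\sum_lB_t(x,x_l)r_{t,l},\qquad r_{t+1}=\Pi r_t-\omega B_tr_t .
\end{equation}
Only local rows, wide rows and stray rows active on the sample can move.
Let $\mathcal N$ be the set of parameters in which each of them is within $\zeta^{48.4}N_j$ of $\vartheta_j^{(7)}$.
We show by a first-exit argument that the iterates remain in this set.

\begin{lem}\label{lem:decay}
All iterates lie in $\mathcal N$.
For all $t\ge0$ and admissible $x$,
\begin{equation}\label{eq:drift}
\sum_l|B_t(x,x_l)-B(x,x_l)|=\tO(\zeta^{1/3}),
\end{equation}
and $\|r_{t+1}\|_\infty\le\tO(1)(1-\omega\nu/4)^t$.
\end{lem}

\begin{proof}
\emph{Drift.}
We first prove~\eqref{eq:drift} for a step with both endpoints in $\mathcal N$.
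By Lemma~\ref{lem:state}(ii), the stray rows contribute $\tO(N\epsilon^d/a^q)=\tO(b)$.
By Lemma~\ref{lem:state}(i) and~\eqref{eq:Nj}, each local or wide row stays within $\zeta^{1/3}\ell_j^2$ of $\bar\vartheta_j$.
It is therefore active only within $C\ell_j$ of $v_j$, and its gate differs from the reference gate only on a slab of probability $O(\zeta^{1/3}\ell_j^q)$.

We replace the gates in $B_t(x,x_l)$ by reference gates.
Replacing the gate at $x$ affects only rows whose slab contains $x$, each for $\tO(N_j)$ indices $l$.
By~\eqref{eq:axes}, the total cost is $\tO(\zeta^{1/3})\langle\ell_j^qN_j\rangle$.
For a local row and an admissible $x$, only $x_l=x$ contributes, so the same bound covers its gate at $x_l$.
The slab of a wide row is a difference of two caps and contains $\tO(\zeta^{1/3}N_j+\sqrt{N_j})$ inputs, by~\eqref{eq:empirical}.
Replacing the gates of wide rows at the inputs thus costs
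\[
\tO\bigl(\zeta^{1/3}\langle\ell_j^qN_j\rangle+\langle\ell_j^q\sqrt{N_j}\rangle_{\mathrm w}\bigr).
\]
All these costs are $\tO(\zeta^{1/3})$ by~\eqref{eq:moments}.
Finally, \eqref{eq:axes} puts the kernel of the reference rows within $\zeta^{90}$ of $B(x,x_l)$, and both vanish for all but $O(N)$ indices $l$.
This proves~\eqref{eq:drift} for the step.

\emph{Comparison Matrix.}
Let $\bar B=\nu I+G+\operatorname{diag}(\Gamma'\one-G\one)$.
By~\eqref{eq:Gsums}, $\|\bar B-B\|_\infty=\tO(\zeta^{16})$.
The matrix $\bar B$ is symmetric and $\bar B\one=(\nu+\Gamma')\one$, so it commutes with $\Pi$.
Hence
\[
(\Pi-\omega\bar B)^t=(I-\omega\bar B)^t\Pi+(-\omega(\nu+\Gamma'))^t(I-\Pi),
\]
and Lemma~\ref{lem:semigroup} gives $\|(\Pi-\omega\bar B)^t\|_\infty\le\tO(1)(1-\omega\nu/2)^t$.

\emph{Induction.}
Suppose that the iterates up to time $t$ lie in $\mathcal N$ and that $\omega\sum_{s\le t}\|r_s\|_\infty\le\zeta^{-1/2}$.
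This holds at $t=0$, because $\omega\|r_0\|_\infty=O(\omega A)=\tO(\zeta^{51})$.
Step $s$ moves row $j$ by at most
\[
\tO(N_j)\|r_s\|_\infty/(nA)=\tO(\zeta^{49}N_j)\,\omega\|r_s\|_\infty .
\]
So iterate $t+1$ lies in $\mathcal N$, and~\eqref{eq:drift} holds for all steps $s\le t$.
Lemma~\ref{lem:state}(iii) and~\eqref{eq:final} give $r_1=\Pi y+\tO(\zeta)$.
Variation of constants around $\Pi-\omega\bar B$ and the discrete Gronwall inequality give, for $s\le t$,
\[
\|r_{s+1}\|_\infty\le\tO(1)\bigl(1-\omega\nu/2+\omega\tO(\zeta^{1/3})\bigr)^s\le\tO(1)(1-\omega\nu/4)^s .
\]
The constants do not depend on $t$.
Thus $\omega\sum_{s\le t+1}\|r_s\|_\infty=\tO(1)$, which closes the induction.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Lemma~\ref{lem:jump}(i) provides the inactive rows.
The local rows have reference heights $\asymp a^2$ and stay within $o(a^2)$ of their reference rows, which proves (i).
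By Lemma~\ref{lem:decay} the residuals are summable, so the parameters converge and the limit interpolates.
The bound on the training risk follows from $\omega n^5\ge n^{5/7}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
Let $\alpha_t=\omega\sum_{1\le s<t}r_s$.
At admissible points, Lemma~\ref{lem:state}(iii) and~\eqref{eq:final} give $f_1=\bar y+\tO(\zeta)$.
They also give $P_n[r_1]=\tO(\zeta^{51})$.
By~\eqref{eq:drift} and the symmetry of $\bar B$,
\[
P_n[r_{s+1}]=-\omega(\nu+\Gamma')P_n[r_s]+\tO(\zeta^{1/3})\,\omega\|r_s\|_\infty ,
\]
so $\sum_{s\ge1}|P_n[r_s]|=\tO(\zeta^{1/3})$.
Summing~\eqref{eq:final}, we find at every admissible $x$ that
\[
f_t(x)=\bar y+\sum_lB(x,x_l)\alpha_{t,l}+\tO(\zeta^{1/3}).
\]
After $n^5$ steps the residual is negligible.
Evaluating at the inputs then gives $(\nu I+G)\alpha_t=y-\bar y\one+\tO(\zeta^{1/3})$.
At all other admissible points $B(x,x_l)=G(x,x_l)$, so Lemma~\ref{lem:semigroup} and~\eqref{eq:Gsums} give $f_t=\widehat f+\tO(\zeta^{1/3})$ there.

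It remains to treat the points that are not admissible.
At every good point, $\widehat f=\tO(1)$, and $f_t-\beta=\tO(\zeta^{-49})$ by~\eqref{eq:rescaled} and~\eqref{eq:axes}.
Evaluating at an input shows that $\beta=\tO(\zeta^{-49})$ as well.
The points within $a\log n$ of the sample have mass $\tO(na^q)=\tO(\zeta^{107})$, so the good ones among them contribute $\tO(\zeta^9)$ to $\|f_t-\widehat f\|_\rho^2$.
The points that are not good have mass at most $n^{-10}$, and $|f_t-\widehat f|\le n^4$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Write $\mathcal Su=G(\cdot,X)^\top(G+\nu I)^{-1}u$, and let $\|\cdot\|_G$ be the norm of the reproducing kernel Hilbert space of $G$.
We use the leave-one-out bound of \cite[Lemma~B.3]{park}, rescaled to a kernel with diagonal $G_0=G(x,x)$.
For i.i.d.\ observations with labels bounded by one, it states that
\begin{equation}\label{eq:oracle}
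\E\|\mathcal Sy-f^\star\|_\rho^2\le c_G\inf_f\Bigl\{\|f-f^\star\|_\rho^2+\frac\nu n\|f\|_G^2\Bigr\}+(c_G-1)\sigma^2,
\end{equation}
where $c_G=(1+G_0/\nu)^2$.
It applies because $G$ and $\nu$ are fixed, and here $c_G=1+\tO(\zeta^{16})$.

Let $\mathcal J$ be the set of wide rows with $c_2b\le\epsilon_j\le c_1b$.
For a small constant $c_2$, \eqref{eq:radii} gives $|\mathcal J|\asymp m(\epsilon/b)^d$.
By Lemma~\ref{lem:state}(i), the reference cap of $j\in\mathcal J$ has radius $b_j\asymp b$ and mass $\rho_j\asymp b^q$.
Consider
\[
f(x)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\mathcal M_{b_j}f^\star(x)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\frac1{\rho_j}\E\bigl[f^\star(v_j)\one\{\bar\vartheta_j^\top z_x>0\}\bigr].
\]
Then $\|f-f^\star\|_\rho\le\Omega(Cb)\le\Omega(n^{-\gamma})$.
The kernel $G$ has the features $(ma^q)^{-1/2}\one\{\bar\vartheta_j^\top z_x>0\}z_x$, indexed by $j$ and $v_j$.
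The display represents $f$ through their last coordinates, so
\[
\|f\|_G^2\le\frac{ma^q}{|\mathcal J|^2}\sum_{j\in\mathcal J}\rho_j^{-2}\le\frac{Ca^qb^d}{\epsilon^db^{2q}}=\frac{Cn}{|Z|^d\Gamma}.
\]
The right side of~\eqref{eq:oracle} is thus at most $C(\Omega(n^{-\gamma})^2+|Z|^{-d}n^{-\gamma}+\zeta)$.
The same argument for the constant label $1$ gives the same bound on $\E\|\mathcal S\one-1\|_\rho^2$.
Finally,
\[
\widehat f-f^\star=(\mathcal Sy-f^\star)-\bar y(\mathcal S\one-1).
\]
Since $1/|Z|=O_{\Pr}(1)$ and $\zeta^{1/2}\le n^{-\gamma}$, Markov's inequality and Proposition~\ref{prop:ridge} prove the claim at all finite $t\ge n^5$.
Convergence of the parameters extends it to $t=\infty$.
\end{proof}

\end{document}
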